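# The Exact Strength of Mixup Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup trains a model on random convex combinations of pairs of examples. Its regularization effect is usually described through a Taylor approximation, which leaves open how strongly the actual objective limits overfitting. We answer this question for Hölder classes, without approximating the objective. We start from an exact expression of the Mixup risk as the empirical risk of an averaged predictor plus explicit penalties. For smoothness $s$, dimension $d\ge2$ and $\mathrm{Beta}(\alpha,\alpha)$ mixing, we prove that the uniform generalization gap of this predictor has order
$$n^{-\min\{1/2,\ (s+\alpha)/d,\ 2s/(d-1)\}},$$
against $n^{-\min\{1/2,\,s/d\}}$ without Mixup. The upper and lower bounds hold for every bounded distribution with a bounded input density and noisy labels. They match, apart from a logarithm in one boundary case. We also determine which polynomial growth rates of the model's resolution Mixup can tolerate, and obtain consistency on classes where empirical risk minimization can memorize the sample. Finally, we show that Taylor approximations of every order are too coarse to detect these effects.

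## 1 Introduction

A flexible model can fit the noise in its training set, and regularization is meant to prevent this. Some regularizers are penalties added to the objective. Others, such as dropout and data augmentation, modify the examples. The second kind is often studied by converting it into the first, as Bishop (1995) did for input noise and Wager et al. (2013) did for dropout.

Mixup (Zhang et al., 2018) replaces the examples by random convex combinations of pairs of inputs and of their labels. The main theorem of Carratino et al. (2022) writes a quadratic approximation of the Mixup risk as an empirical risk on shrunken data plus four penalties. Zhang et al. (2021) obtained a related expansion, and Zou et al. (2023) extended it to any order. These results need a differentiable model and give no uniform bound on the remainder. They also do not say how much harder Mixup makes it to fit noise. Known comparisons of Rademacher complexity with and without mixing improve the factor in front of $n^{-1/2}$ (Shimada et al., 2019; Kimura, 2021).

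We analyze the objective itself and show that Mixup changes the exponent. Our contributions are the following (see also Table 1).

- We replace the approximate decomposition by an identity, valid for any loss and any bounded measurable model. This short step builds on Archambault et al. (2019) and Shimada et al. (2019).
- Our main theorem shows that the Mixup risk equals a penalized *test* risk on unmixed data, up to a uniform error whose exponent we determine. The parameter $\alpha$ acts as $\alpha$ additional derivatives, until the gain saturates.
- We show that uniform convergence survives for Lipschitz constants $n^m$ with $m<2/(d-1)$, and fails from that exponent on. Without Mixup it fails at $m=1/d$. When $\alpha\to0$, the gain persists if and only if $\alpha\log n\to\infty$.
- We prove a lower bound on the error of every approximation that uses only the derivatives of the model at $n$ points.

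| Analysis | No Taylor remainder | Improved exponent of $n$ | Matching lower bound |
|---|:-:|:-:|:-:|
| Carratino et al. (2022) | | | |
| Zhang et al. (2021); Zou et al. (2023) | | | |
| Archambault et al. (2019); Shimada et al. (2019) | ✓ | | |
| This paper | ✓ | ✓ | ✓ |

*Table 1: Analyses of Mixup as a regularizer.*

Section 2 fixes the setting. Section 3 gives the exact decomposition, and Section 4 states the main results. Section 5 relates them to earlier work and to Taylor approximations. The proofs are in the Appendix.

## 2 Notations and setting

**Notations.** We write $[n]=\{1,\dots,n\}$, with $n\geq2$. Fix $s,B>0$ and let $s_0=\lceil s\rceil-1$. For a function $g$ on $\mathbb R^d$, let $\|g\|_{C^s}$ be the maximum of the sup norms of its partial derivatives of orders $0,\dots,s_0$ and of the $(s-s_0)$-Hölder constants of those of order $s_0$. For a *resolution* $M\ge1$, let
$$\mathcal H(M)=\{f:\mathbb R^d\to\mathbb R^c\ :\ \|f(\cdot/M)\|_{C^s}\le B\}.$$
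Thus $\mathcal H(1)$ is a Hölder ball. For $s=1$, $\mathcal H(M)$ consists of the $BM$-Lipschitz functions bounded by $B$.

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ depending only on $d,c,s,B$, the loss, the data distribution and an upper bound on $\alpha$.

**Learning problem.** We observe $(x_i,y_i)\in\mathbb R^d\times\mathbb R^c$ for $i\in[n]$, with means $\bar x$ and $\bar y$. The loss $\ell(y,u)$ is continuously differentiable. We call it *canonical* if
$$\ell(y,u)=h(u)-y^\top u+h_0(y),$$
where $h$ is smooth, convex and not affine on any ball. The squared error, cross-entropy and logistic losses are canonical.

From Section 4 on, we make the following assumption.

> **Assumption A.** The pairs $(x_i,y_i)$ are independent copies of $(X,Y)$. Moreover $d\ge2$, $\|X\|\le1$, $X$ has a bounded density $p$, and $Y$ is bounded.

We say that the labels are *noisy* if $Y$ is not almost surely a function of $X$. The empirical and test risks are
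$$\mathcal E^{\rm Empirical}(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)),\qquad \mathcal E^{\rm Test}(f)=\mathbb E_{X,Y}\,\ell(Y,f(X)),$$
where $(X,Y)$ is independent of the sample. Empirical risk minimization (ERM) minimizes the former.

**Mixup.** Let $x_{ij}(t)=(1-t)x_i+tx_j$ and $y_{ij}(t)=(1-t)y_i+ty_j$. The Mixup risk with parameter $\alpha>0$ is
$$\mathcal E^{\rm Mixup}(f)=\frac1{n^2}\sum_{i,j=1}^n\mathbb E_\lambda\,\ell\big(y_{ij}(\lambda),f(x_{ij}(\lambda))\big),\qquad\lambda\sim\mathrm{Beta}(\alpha,\alpha).$$
Its population version $\mathcal E^{\rm Mixup}_\infty(f)$ mixes two independent copies $(X,Y)$ and $(X',Y')$ instead.

## 3 Mixup as an averaged ERM

Let $t\sim\mathrm{Beta}(\alpha,\alpha+1)$ and $j\sim\mathrm{Unif}([n])$ be independent. Following Shimada et al. (2019), we define the *averaged predictor*
$$T_nf(x)=\mathbb E_{t,j}\,f\big((1-t)x+tx_j\big).$$

**Theorem 1.** *For any training set, any loss and any bounded measurable $f$,*
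$$\mathcal E^{\rm Mixup}(f)=\mathcal E^{\rm Empirical}(T_nf)+\mathcal R_{\rm in}(f)-\mathcal R_{\rm out}(f),\tag{1}$$
*where, with $u_{ij}=f(x_{ij}(\lambda))$,*
$$\begin{aligned}
\mathcal R_{\rm in}(f)&=\frac1n\sum_i\Big[\mathbb E_{t,j}\,\ell\big(y_i,f(x_{ij}(t))\big)-\ell\big(y_i,T_nf(x_i)\big)\Big],\\
\mathcal R_{\rm out}(f)&=\frac1{n^2}\sum_{i,j}\mathbb E_\lambda\Big[(1-\lambda)\ell(y_i,u_{ij})+\lambda\ell(y_j,u_{ij})-\ell(y_{ij}(\lambda),u_{ij})\Big].
\end{aligned}$$

Both terms are Jensen gaps, one in each argument of the loss. They simplify for the usual losses.

**Corollary 2.** *For a canonical loss, $\mathcal R_{\rm out}$ does not depend on $f$, and*
$$\mathcal R_{\rm in}(f)=\frac1n\sum_i\mathbb E_{t,j}\,D_h\big(f(x_{ij}(t)),\,T_nf(x_i)\big)\ge0,$$
*where $D_h(u,v)=h(u)-h(v)-\nabla h(v)^\top(u-v)$. For the squared error, $D_h(u,v)=\frac12\|u-v\|^2$. For the cross-entropy, $D_h(u,v)=\mathrm{KL}(\mathrm{softmax}(v)\,\|\,\mathrm{softmax}(u))$.*

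For these losses the penalty does not involve the labels. The model can therefore fit label noise only through $T_nf$. The next section measures its ability to do so.

## 4 The regularization strength of Mixup

We study the error made when the empirical risk in (1) is replaced by the test risk:
$$\Delta_n(M)=\mathbb E\sup_{f\in\mathcal H(M)}\Big|\mathcal E^{\rm Mixup}(f)-\big[\mathcal E^{\rm Test}(T_nf)+\mathcal R_{\rm in}(f)-\mathcal R_{\rm out}(f)\big]\Big|.$$
By Theorem 1, this is the uniform generalization gap of $T_nf$ on unmixed data. We also consider
$$\begin{aligned}
\Delta^{\rm Mixup}_n(M)&=\mathbb E\sup_{f\in\mathcal H(M)}\big|\mathcal E^{\rm Mixup}(f)-\mathcal E^{\rm Mixup}_\infty(f)\big|,\\
\Delta^{\rm ERM}_n(M)&=\mathbb E\sup_{f\in\mathcal H(M)}\big|\mathcal E^{\rm Empirical}(f)-\mathcal E^{\rm Test}(f)\big|.
\end{aligned}$$
The classical order of $\Delta_n^{\rm ERM}(1)$ is $n^{-\min\{1/2,\,s/d\}}$, up to a logarithm when $s=d/2$ (Dudley, 1969; Kloeckner, 2020). Our main result is its counterpart for Mixup.

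**Theorem 3.** *Fix $\alpha>0$ and let*
$$\beta=\min\Big\{\frac{s+\alpha}{d},\ \frac{2s}{d-1}\Big\},\qquad r_n=n^{-\min\{1/2,\,\beta\}}.$$

1. *For any loss, $\Delta_n(1)\lesssim r_n$ if $\beta\ne1/2$, and $\Delta_n(1)\lesssim r_n\log n$ if $\beta=1/2$. For a canonical loss, $\Delta^{\rm Mixup}_n(1)$ satisfies the same bounds.*
2. *For a canonical loss and noisy labels, $\Delta_n(1)\gtrsim r_n$ and $\Delta^{\rm Mixup}_n(1)\gtrsim r_n$.*

Mixup thus improves the exponent for every $\alpha>0$ whenever $s<d/2$. No smoothness of the data distribution is needed. For Lipschitz models with $\alpha=1$ and $d\ge5$, the gap falls from $n^{-1/d}$ to $n^{-2/d}$, an order that ERM reaches only with $n^2$ examples. Raising $\alpha$ beyond $s(d+1)/(d-1)$ does not improve the exponent further.

The two terms of $\beta$ correspond to two ways of fitting noise. First, the model can place bumps of radius $n^{-1/d}$ at the training points. These have height $n^{-s/d}$, and they contain a fraction $n^{-\alpha/d}$ of the mixed examples generated from their centers. Second, it can follow the $n^2$ segments between training points. Tubes around these segments begin to overlap at radius $n^{-2/(d-1)}$, which allows height $n^{-2s/(d-1)}$. The upper bound shows that no other strategy gives a larger nonparametric term.

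We next let the class grow with $n$ and allow $\alpha$ to vary.

**Theorem 4.** *Consider a canonical loss and noisy labels. Let $m\ge0$, and let $\alpha=\alpha_n$ be a bounded positive sequence. Each of the statements $\Delta_n(n^m)\to0$ and $\Delta_n^{\rm Mixup}(n^m)\to0$ is equivalent to*
$$m<\frac1d\qquad\text{or}\qquad\Big(m<\frac2{d-1}\ \text{ and }\ \alpha_n\log n\to\infty\Big).\tag{2}$$
*In contrast, $\Delta_n^{\rm ERM}(n^m)\gtrsim1$ for all $m\ge1/d$.*

Condition (2) permits $\alpha_n\to0$, in which case the bias caused by mixing also vanishes. This gives a guarantee for $f$ itself, with no averaging at test time. Let $\mathcal E^\star$ be the infimum of $\mathcal E^{\rm Test}$ over all measurable functions bounded by $B$.

**Corollary 5.** *In the setting of Theorem 4, suppose that $\alpha_n\to0$. Then (2) is equivalent to*
$$\mathbb E\sup_{f\in\mathcal H(n^m)}\big|\mathcal E^{\rm Mixup}(f)-\mathcal E^{\rm Test}(f)\big|\to0.$$
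*If moreover $1/d<m<2/(d-1)$ and $\alpha_n\log n\to\infty$, then the following hold, with convergence in probability.*

1. *Every sequence that minimizes $\mathcal E^{\rm Mixup}$ over $\mathcal H(n^m)$ up to a vanishing error has test risk converging to $\mathcal E^\star$.*
2. *Some sequence that minimizes $\mathcal E^{\rm Empirical}$ over $\mathcal H(n^m)$ up to a vanishing error has test risk converging to that of the zero function.*

## 5 Discussion

**Comparison with related work.** Unlike the main theorem of Carratino et al. (2022), Theorem 1 has no remainder, uses no derivative of $f$ and inverts no matrix. Its ingredients are known. Archambault et al. (2019) showed that, for losses linear in the label, label mixing can be removed by changing the mixing law. Shimada et al. (2019) introduced $T_nf$ and bounded its empirical risk by the Mixup risk through Jensen's inequality. Reading such a Jensen gap as a label-free penalty follows Wager et al. (2013).

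The new results are those of Section 4 and Proposition 6 below. The closest earlier bound is that of Shimada et al. (2019), in which averaging improves the factor in front of $n^{-1/2}$. Zhang et al. (2021) bound the complexity of classes defined through their quadratic approximation. Oh and Yun (2023) prove a sample complexity benefit for linear classification of two Gaussians. We know of no earlier sharp nonparametric rate for Mixup.

Chidambaram et al. (2022) show that Mixup with unrestricted models still fits the training labels when the data avoid certain collinearities. Theorem 4 complements this by locating the resolution at which uniform convergence is lost.

**Validity of Taylor approximations.** Call a functional $S(f)$ *local* if, given the sample, it depends on $f$ only through its values and derivatives at $n$ points. The points may depend on the sample. The approximate risks of Carratino et al. (2022) and Zhang et al. (2021) are local, as is every truncation of the expansion of Zou et al. (2023).

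**Proposition 6.** *Fix $\alpha>0$ and a canonical loss. With probability tending to one, every local functional $S$ and every $M\ge1$ satisfy*
$$\sup_{f\in\mathcal H(M)\cap C^\infty}\big|S(f)-\mathcal E^{\rm Mixup}(f)\big|\gtrsim\min\{1,\ M^sn^{-s/d}\}.$$

For $M=1$ and $s<d/2$, this error exceeds the whole generalization gap of Theorem 3 by a power of $n$. For $M\ge n^{1/d}$, where Theorem 4 separates Mixup from ERM, it does not tend to zero.

**Data modification at test time.** For affine $f$, we have $T_nf(x)=f\big(\bar x+\frac{\alpha+1}{2\alpha+1}(x-\bar x)\big)$. This is a shrinkage of the kind proposed by Carratino et al. (2022), with a different factor because our labels stay unchanged. An invertible affine change of variables leaves the smoothness of a class unchanged, so the gain in Theorem 3 comes from averaging. The averaged predictors remain expressive: $T_n$ multiplies the leading part of a polynomial of degree $a$ by $\mathbb E(1-t)^a>0$, so it is a bijection on polynomials.

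**Jacobian regularization.** The Jacobian penalty of Carratino et al. (2022) has an exact form for the squared error. They write a mixed example as $(\tilde x_i+\delta_i,\tilde y_i+\varepsilon_i)$, with centered perturbations. Least-squares regression on $(1,\delta_i)$ gives
$$f(\tilde x_i+\delta_i)=\bar u_i+A_i\delta_i+e_i,\qquad \varepsilon_i=J^{(i)}\delta_i+e_i',$$
with residuals $e_i,e_i'$ orthogonal to $(1,\delta_i)$. Hence
$$\mathcal E^{\rm Mixup}(f)=\frac1{2n}\sum_i\Big[\|\tilde y_i-\bar u_i\|^2+\mathbb E\|(A_i-J^{(i)})\delta_i\|^2+\mathbb E\|e_i-e_i'\|^2\Big].$$
Their target $J^{(i)}$ is therefore correct. The quantity drawn toward it is the regression slope $A_i$, in place of the Jacobian at $\tilde x_i$.

**Limitations.** Our constants depend on $d$, and we use a bounded input density, so data on lower-dimensional sets are not covered. A logarithmic gap remains at $\beta=1/2$. For fixed $\alpha$, Theorem 3 controls the generalization gap but not the bias caused by the penalties.

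## 6 Conclusions

We have determined how strongly the exact Mixup objective regularizes Hölder classes. Mixing is worth $\alpha$ additional derivatives, up to a limit set by the geometry of the $n^2$ segments between training points. It more than doubles the exponent of the resolution at which uniform convergence fails. Natural next questions are whether an intrinsic dimension can replace $d$, and how the exponents change when more than two examples are mixed.

## Appendix A. Proofs

### A.1 Proof of Theorem 1 and Corollary 2

The density of $t$ is $2(1-t)$ times that of $\lambda$. Let $\phi_1,\dots,\phi_n$ be bounded measurable functions. Exchanging $(i,j,\lambda)$ with $(j,i,1-\lambda)$ in the second term below gives
$$\frac1{n^2}\sum_{i,j}\mathbb E_\lambda\big[\big((1-\lambda)\phi_i+\lambda\phi_j\big)(x_{ij}(\lambda))\big]=\frac2{n^2}\sum_{i,j}\mathbb E_\lambda\big[(1-\lambda)\phi_i(x_{ij}(\lambda))\big]=\frac1n\sum_iT_n\phi_i(x_i).\tag{3}$$
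Take $\phi_i=\ell(y_i,f(\cdot))$. The left side is $\mathcal E^{\rm Mixup}(f)+\mathcal R_{\rm out}(f)$, and the right side is $\mathcal E^{\rm Empirical}(T_nf)+\mathcal R_{\rm in}(f)$. This proves (1).

For a canonical loss, only $h_0$ contributes to $\mathcal R_{\rm out}$, and only $h$ contributes to $\mathcal R_{\rm in}$. The linear term of $D_h$ has mean zero by the definition of $T_n$. The two examples follow by substituting $h(u)=\frac12\|u\|^2$ and $h(u)=\log\sum_ae^{u_a}$. ∎

For a canonical loss, (3) also gives
$$\mathcal E^{\rm Mixup}(f)=\frac1n\sum_i\big[T_n(h\circ f)(x_i)-y_i^\top T_nf(x_i)\big]+\frac1{n^2}\sum_{i,j}\mathbb E_\lambda h_0(y_{ij}(\lambda)).\tag{4}$$
Let $Tf(x)=\mathbb E_{t,X'}f((1-t)x+tX')$. The same exchange gives
$$\mathcal E^{\rm Mixup}_\infty(f)=\mathbb E\big[T(h\circ f)(X)-Y^\top Tf(X)\big]+\mathbb E\,h_0((1-\lambda)Y+\lambda Y').\tag{5}$$

### A.2 Preliminaries

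Let $\mathcal G(M)=\{g:\mathbb R^d\to\mathbb R:\|g(\cdot/M)\|_{C^s}\le1\}$. If $f\in\mathcal H(M)$, its coordinates lie in a fixed multiple of $\mathcal G(M)$. By the chain rule, so does $h\circ f$. The symbols $\sigma_i$ and $\sigma_{ia}$ denote independent uniform signs.

**The mixing law.** The density of $t$ is
$$w(t)=\alpha\,\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)^2}\,t^{\alpha-1}(1-t)^\alpha.$$
The ratio of Gamma functions is bounded above and below when $\alpha$ is bounded. For $K\in\{2,4,8,\dots\}$, let
$$I_K=\{t:\ 1/(2K)<\min(t,1-t)\le1/K\}.$$
These sets partition $(0,1)$. The set $I_K$ has length $1/K$, and $1/(4K)\le t(1-t)\le1/K$ on it. Hence, for $L\ge1$ and $0<\tau\le1/2$,
$$w\lesssim\alpha K^{1-\alpha}\ \text{ on }I_K,\qquad\sum_{K\ge L}\alpha K^{-\alpha}\lesssim L^{-\alpha},\qquad\mathbb P(t\le\tau)\gtrsim\tau^\alpha.\tag{6}$$

**Test functions.** Fix a smooth even probability density $\chi$ supported in the unit ball, and let $\chi_R=R^d\chi(R\,\cdot)$. Let $\omega$ be measurable with $|\omega|\le1$. The derivatives of order $a\le s_0$ of $(\chi_R*\omega)(\cdot/M)$ are $\lesssim(R/M)^a$. Those of order $s_0$ have Hölder constant $\lesssim(R/M)^s$. So there is a constant $\kappa>0$ such that
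$$\kappa\min\{1,(M/R)^s\}\ \chi_R*\omega\in\mathcal G(M)\qquad\text{for all }R,M\ge1.\tag{7}$$

**Two standard inequalities.** Khintchine's inequality states that $\mathbb E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for real $a_i$ (Szarek, 1976). The contraction inequality of Maurer (2016) states that, for 1-Lipschitz real functions $\phi_i$ on a Euclidean space and a class of vector-valued functions $F$,
$$\mathbb E\sup_F\sum_i\sigma_i\phi_i(F(x_i))\le\sqrt2\ \mathbb E\sup_F\sum_{i,a}\sigma_{ia}F_a(x_i).$$
It follows that, if $\Lambda(y,u)$ is bounded and uniformly Lipschitz in $u$ on the relevant ranges, then
$$\mathbb E\sup_F\Big|\frac1n\sum_i\Lambda(y_i,F(x_i))-\mathbb E\Lambda(Y,F(X))\Big|\lesssim n^{-1/2}+\sum_a\mathbb E\sup_F\Big|\frac1n\sum_i\sigma_iF_a(x_i)\Big|.\tag{8}$$
Indeed, subtracting the term of one fixed $F$ costs $O(n^{-1/2})$ and makes both one-sided suprema nonnegative. We then apply symmetrization and contraction to each of them.

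### A.3 An upper bound for averaged predictors

In this subsection, $R$ ranges over $\{1,2,4,\dots\}$, $K$ ranges over $\{2,4,8,\dots\}$, and $Q=\min(R,K)$.

**Lemma 7.** *For $M\ge1$ and $L\in[1,\infty]$, let*
$$\epsilon_n(M,L)=n^{-1/2}+L^{-\alpha}+\sum_R\sum_{K\le L}\min\Big\{1,\frac{M^s}{R^s}\Big\}\,\alpha K^{-\alpha}\,b_{R,K},$$
*where*
$$b_{R,K}=\min\Big\{1,\ \Big(\frac{Q^d}n\Big)^{1/2}+\Big(\frac{R^{d-1}Q}{n^2}\Big)^{1/4}\Big\}.$$
*With suprema over $g\in\mathcal G(M)$, each of the following is $\lesssim\epsilon_n(M,L)$:*
$$\begin{aligned}
U_1&=\mathbb E\sup_g\Big|\frac1n\sum_i\sigma_iTg(x_i)\Big|,\\
U_2&=\mathbb E\sup_g\ \mathbb E_X|T_ng(X)-Tg(X)|,\\
U_3&=\mathbb E\sup_g\ \frac1n\sum_i|T_ng(x_i)-Tg(x_i)|.
\end{aligned}$$

The proof combines a multiscale decomposition, as is usual for empirical measures (Dudley, 1969; Kloeckner, 2020), with the centering and decoupling used for U-statistics (de la Peña and Giné, 1999).

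**Proof.** *Step 1: decomposition.* Choose a smooth $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s_0$. Let $\varphi_R=R^d\varphi(R\,\cdot)$. For $g\in\mathcal G(M)$, the Hölder condition gives $\|g-\varphi_R*g\|_\infty\lesssim\min\{1,(M/R)^s\}$.

Set $\psi_1=\varphi_1$ and $g_1=\varphi_1*g$. For $R\ge2$, set
$$\psi_R=\varphi_R+\varphi_{R/2},\qquad g_R=(\varphi_R-\varphi_{R/2})*g.$$
The partial sums of $\sum_R\psi_R*g_R$ telescope to $\varphi_R*\varphi_R*g$. Therefore, with uniform convergence,
$$g=\sum_R\psi_R*g_R,\qquad\|g_R\|_\infty\lesssim\min\{1,(M/R)^s\}.$$

Let $\Phi_g(x,x')=\mathbb E_t\,g((1-t)x+tx')$, and let $\langle\cdot,\cdot\rangle$ denote the Lebesgue integral of a product. By (6), the sets $I_K$ with $K>L$ have total probability $\lesssim L^{-\alpha}$. Thus, uniformly in $g,x,x'$,
$$\Phi_g(x,x')=\sum_R\sum_{K\le L}\alpha K^{-\alpha}\langle g_R,H_{R,K}(x,x')\rangle+O(L^{-\alpha}),\tag{9}$$
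where
$$H_{R,K}(x,x')(v)=\frac{K^\alpha}\alpha\int_{I_K}\psi_R\big((1-t)x+tx'-v\big)\,w(t)\,dt.$$

*Step 2: kernel bounds.* Fix $R$ and $K$, and write $H=H_{R,K}$ and $V=R^{d-1}Q$. By (6), $|H|\lesssim H^+$, where
$$H^+(x,x')(v)=KR^d\int_{I_K}\mathbf 1\big\{\|(1-t)x+tx'-v\|\le2/R\big\}\,dt.$$
For $x,x'$ in the unit ball, this function of $v$ vanishes outside the ball of radius 3. It satisfies:

- (a) $\|H^+(x,x')\|_1\lesssim1$;
- (b) $\|\mathbb EH^+(x,X')\|_\infty+\|\mathbb EH^+(X,x')\|_\infty\lesssim Q^d$;
- (c) $\|\mathbb EH^+(X,X')\|_\infty\lesssim1$;
- (d) $\mathbb E\|H^+(X,X')\|_\infty\lesssim V$.

Bound (a) follows from Fubini's theorem. For (b), we have $H^+\le R^d$, and both $tX'$ and $(1-t)X$ have densities $\lesssim K^d$ when $t\in I_K$. For (c), the density of $(1-t)X+tX'$ is at most $2^d\|p\|_\infty$, because $\max(t,1-t)\ge1/2$.

For (d), the indicator is nonzero on a set of $t$ of length at most $4/(R\|x-x'\|)$. Hence
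$$\|H^+(x,x')\|_\infty\le\min\big\{R^d,\ 4KR^{d-1}/\|x-x'\|\big\}.$$
Finally, $\mathbb E\|X-X'\|^{-1}<\infty$ because $d\ge2$ and $p$ is bounded.

*Step 3: the bound on $U_1$.* Let $G=n^{-1}\sum_i\sigma_i\,\mathbb E_{X'}H(x_i,X')$. By (a), $\|G\|_1\lesssim1$. By (a) and (b), $\mathbb E\|G\|_2^2\lesssim Q^d/n$. Since $G$ is supported in a fixed ball, $\mathbb E\|G\|_1\lesssim b_{R,K}$. Inserting this in (9) gives $U_1\lesssim\epsilon_n(M,L)$.

*Step 4: two independent samples.* Let $(a_i)$ and $(a'_j)$ be independent families, each consisting of at most $n$ independent copies of $X$. Write $\bar\Phi_g(x,x')=\Phi_g(x,x')-Tg(x)$. We claim that
$$\mathbb E\sup_g\frac1{n^2}\sum_i\Big|\sum_j\bar\Phi_g(a_i,a'_j)\Big|\lesssim\epsilon_n(M,L).\tag{10}$$

For fixed $R$ and $K$, put
$$H_{ij}=H(a_i,a'_j),\qquad\bar H_{ij}=H_{ij}-\mathbb E_{X'}H(a_i,X'),\qquad D_i=\sum_j\bar H_{ij},$$
and $H^+_{ij}=H^+(a_i,a_j')$. Let $W=\max\|\sum_i\pm D_i\|_1$, where the maximum is over all choices of signs. Then $\sum_i|\langle g_R,D_i\rangle|\le\|g_R\|_\infty W$. By (9), it suffices to prove that $\mathbb EW\lesssim n^2b_{R,K}$.

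By (a), $W\lesssim n^2$. By Cauchy–Schwarz on the ball of radius 3,
$$W^2\lesssim\sum_{i,k}|\langle D_i,D_k\rangle|.$$
We bound three kinds of terms.

First, let $i=k$. Given $a_i$, the $\bar H_{ij}$ are independent and centered. By (a) and (d),
$$\mathbb E\|D_i\|_2^2\le n\,\mathbb E\|H(X,X')\|_2^2\lesssim nV.$$

Second, let $i\ne k$ and consider $\langle\bar H_{ij},\bar H_{kj}\rangle$. The two factors are independent and identically distributed given $a'_j$. By (a), (b) and (c),
$$\mathbb E|\langle\bar H_{ij},\bar H_{kj}\rangle|\le\mathbb E\,\big\|\mathbb E\big[\,|\bar H_{ij}|\ \big|\ a'_j\big]\big\|_2^2\lesssim Q^d.$$

Third, let $i\ne k$ and consider $Z_{jl}=\langle\bar H_{ij},\bar H_{kl}\rangle$ for $j\ne l$. Given $a_i$ and $a_k$, this is $\langle H_{ij},H_{kl}\rangle$ centered in each of $a'_j$ and $a'_l$. Hence $\mathbb EZ_{jl}Z_{j'l'}=0$ unless $\{j,l\}=\{j',l'\}$. Centering does not increase the second moment, and $H^+_{ij}$ is independent of $H^+_{kl}$. Using (a), (c) and (d),
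$$\begin{aligned}
\mathbb EZ_{jl}^2&\lesssim\mathbb E\langle H^+_{ij},H^+_{kl}\rangle^2\lesssim\mathbb E\big[\|H_{ij}^+\|_\infty\langle H_{ij}^+,H_{kl}^+\rangle\big]\\
&=\mathbb E\big[\|H_{ij}^+\|_\infty\langle H_{ij}^+,\mathbb EH_{kl}^+\rangle\big]\lesssim\mathbb E\|H_{ij}^+\|_\infty\lesssim V.
\end{aligned}$$
Consequently $\mathbb E|\sum_{j\ne l}Z_{jl}|\lesssim nV^{1/2}$.

Summing over $i$ and $k$, we obtain
$$\frac{\mathbb EW^2}{n^4}\lesssim\frac V{n^2}+\frac{Q^d}n+\Big(\frac V{n^2}\Big)^{1/2}.$$
If $V\le n^2$, the third term dominates the first. If $V>n^2$, then $b_{R,K}=1$. Together with $W\lesssim n^2$, this gives $\mathbb EW\lesssim n^2b_{R,K}$ and proves (10).

*Step 5: the bounds on $U_2$ and $U_3$.* Let $a_1,\dots,a_n$ be a fresh sample. Then
$$\mathbb E_X|T_ng(X)-Tg(X)|=\mathbb E_a\,\frac1{n^2}\sum_i\Big|\sum_j\bar\Phi_g(a_i,x_j)\Big|.$$
Moving $\mathbb E_a$ outside the supremum and applying (10) bounds $U_2$.

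In $U_3$, the terms with $j=i$ contribute at most $2/n$. Let $I$ be a uniformly random subset of $[n]$. For each $i$,
$$\sum_{j\ne i}\bar\Phi_g(x_i,x_j)=4\,\mathbb E_I\Big[\mathbf 1\{i\in I\}\sum_{j\notin I}\bar\Phi_g(x_i,x_j)\Big].$$
By Jensen's inequality, we may move $\mathbb E_I$ outside the absolute values and the supremum. For fixed $I$, the families $(x_i)_{i\in I}$ and $(x_j)_{j\notin I}$ are independent, so (10) bounds $U_3$. ∎

**Lemma 8.** *For any loss, $\Delta_n(M)\lesssim\epsilon_n(M,L)$. For a canonical loss, $\Delta_n^{\rm Mixup}(M)\lesssim\epsilon_n(M,L)$.*

**Proof.** Both $T_nf$ and $Tf$ are bounded by $B$, and the loss is Lipschitz on bounded sets. In $\mathcal E^{\rm Empirical}(T_nf)-\mathcal E^{\rm Test}(T_nf)$, replacing $T_n$ by $T$ therefore costs $\lesssim U_3+U_2$ in expected supremum. By (8), what remains is $\lesssim n^{-1/2}+U_1$.

For the second bound, compare (4) with (5). The $h_0$ terms differ by $O(n^{-1/2})$ in mean: the summands are bounded, those with disjoint index pairs are independent, and the diagonal has weight $1/n$. Replacing $T_n$ by $T$ in (4) costs $\lesssim U_3$. We conclude by (8), with $F=(T(h\circ f),Tf)$ and $\Lambda(y,(u_0,u))=u_0-y^\top u$. ∎

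### A.4 A lower bound for averaged predictors

**Lemma 9.** *Consider a canonical loss and noisy labels. For all real $M,R\ge1$ and $\tau\in[0,1/2]$, both $\Delta_n(M)$ and $\Delta_n^{\rm Mixup}(M)$ are*
$$\gtrsim\frac{\min\{1,(M/R)^s\}\ \mathbb P(t\le\tau)}{\big(1+\min\{n(\tau+1/R)^d,\ n^2R^{1-d}\}\big)^{1/2}}.$$
*Moreover, $\Delta_n^{\rm ERM}(M)\gtrsim\min\{1,(M/R)^s\}\,(1+nR^{-d})^{-1/2}$.*

**Proof.** *Step 1: resampling the labels.* Given the inputs, draw independent copies $y_i'$ of the labels. Since the labels are noisy, there is a coordinate vector $e$ such that $\xi_i=e^\top(y_i-y_i')$ satisfies $\mathbb E|\xi_i|>0$. Given the inputs, the $\xi_i$ are independent and symmetric.

The two labelled samples have the same law. They also give the same $\mathcal E^{\rm Test}(T_nf)$ and $\mathcal E_\infty^{\rm Mixup}(f)$. Their values of $\mathcal E^{\rm Empirical}(T_nf)$ differ by
$$\frac1n\sum_i(y_i-y_i')^\top T_nf(x_i)$$
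plus a term independent of $f$. By (4), the same holds for $\mathcal E^{\rm Mixup}(f)$. Since $\mathcal H(M)=-\mathcal H(M)$, dropping the term independent of $f$ cannot increase the supremum of the absolute value. By the triangle inequality and the choice $f=Bge$, both gaps are therefore
$$\gtrsim\mathbb E\sup_{g\in\mathcal G(M)}\Big|\frac1n\sum_i\xi_i\,T_ng(x_i)\Big|.\tag{11}$$

*Step 2: choice of $g$.* Let $q_i(v)=\mathbb E_{t,j}\,\chi_R(x_{ij}(t)-v)$, so that $T_n(\chi_R*\omega)(x_i)=\langle\omega,q_i\rangle$. Take $\omega=\operatorname{sign}(\sum_i\xi_iq_i)$ in (7). By Khintchine's inequality, the right side of (11) is
$$\gtrsim\min\{1,(M/R)^s\}\ \frac1n\,\mathbb E\int\Big(\sum_i\xi_i^2q_i(v)^2\Big)^{1/2}dv.\tag{12}$$

Define $q_i^\tau\le q_i$ by inserting the factor $\mathbf 1\{t\le\tau\}$ in the definition of $q_i$. Let $N(v)$ be the number of indices $k$ for which there exist $l\in[n]$ and $t'\in[0,\tau]$ with
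$$\|x_{kl}(t')-v\|\le1/R.\tag{13}$$
At most $N(v)$ of the numbers $q_i^\tau(v)$ are nonzero. By Cauchy–Schwarz, the integrand in (12) is at least $N(v)^{-1/2}\sum_i|\xi_i|q_i^\tau(v)$, read as zero when $N(v)=0$. Let $U$ be an independent variable with density $\chi$. Then
$$\frac1n\,\mathbb E\int\Big(\sum_i\xi_i^2q_i^2\Big)^{1/2}dv\ \ge\ \frac1{n^2}\sum_{i,j}\mathbb E\Big[|\xi_i|\,\mathbf 1\{t\le\tau\}\,N\big(x_{ij}(t)+U/R\big)^{-1/2}\Big].\tag{14}$$

*Step 3: counting overlaps.* Fix $i,j$ and condition on $(x_i,x_j,\xi_i,t,U)$. This fixes $v=x_{ij}(t)+U/R$, with $\|v\|\le2$. Let $k\notin\{i,j\}$. We bound the probability that $k$ is counted in $N(v)$ in two ways.

First, (13) implies $\|x_k-v\|\le2\tau+1/R$. This has probability $\lesssim(\tau+1/R)^d$.

Second, fix $l\ne k$ and condition also on $x_l$. Since $t'\le1/2$, (13) places $x_k$ within distance $2/R$ of $v+\frac{t'}{1-t'}(v-x_l)$. As $t'$ varies, this point stays on a segment of length at most 3, so the probability is $\lesssim R^{1-d}$. For $l=k$, it is $\lesssim R^{-d}$. A union bound over $l$ gives probability $\lesssim nR^{1-d}$.

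The conditional mean of $N(v)$ is thus $\lesssim1+\min\{n(\tau+1/R)^d,\,n^2R^{1-d}\}$. Applying Jensen's inequality to $N^{-1/2}$ in (14), and using (12), proves the first claim. The same argument with $t\equiv0$ and $\tau=0$, for which $T_n$ is the identity, proves the claim for ERM. ∎

### A.5 Proof of Theorem 3

*Upper bounds.* By Lemma 8, it suffices to bound $\epsilon_n(1,\infty)$. Fix $R$ and a dyadic $Q\le R$. By (6), the weights $\alpha K^{-\alpha}$ with $\min(R,K)=Q$ have sum $\lesssim Q^{-\alpha}$.

Put $u=(R/Q)^{d-1}$ and $v=Q^d$. These range over the nonnegative integer powers of $2^{d-1}$ and $2^d$, respectively. We have $R^{d-1}Q=uv$ and
$$R^{-s}Q^{-\alpha}=u^{-s/(d-1)}\,v^{-(s+\alpha)/d}\le u^{-\beta/2}v^{-\beta}.$$
Therefore
$$\begin{aligned}
\epsilon_n(1,\infty)\lesssim n^{-1/2}&+\sum_uu^{-\beta/2}\sum_vv^{-\beta}\min\{1,(v/n)^{1/2}\}\\
&+\sum_vv^{-\beta/2}\sum_u(uv)^{-\beta/2}\min\{1,(uv/n^2)^{1/4}\}.
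\end{aligned}$$

Let $\gamma,\gamma'>0$ be fixed, let $N\ge2$, and let $z$ run through a geometric progression in $[1,\infty)$ with ratio at least 2. Splitting the sum at $z=N$ gives
$$\sum_zz^{-\gamma}\min\{1,(z/N)^{\gamma'}\}\le C_{\gamma,\gamma'}\,N^{-\min(\gamma,\gamma')},$$
with an extra factor $\log N$ if $\gamma=\gamma'$. Apply this to the two inner sums, with $(\gamma,\gamma',N)=(\beta,\frac12,n)$ and $(\frac\beta2,\frac14,n^2)$. Each is $\lesssim r_n$, with the factor $\log n$ only if $\beta=1/2$. Here, and in the statement of Theorem 3, the constant may also depend on the fixed value of $\alpha$. The outer sums converge, which proves the upper bounds.

*Lower bounds.* Apply Lemma 9 with $M=1$, together with (6), for
$$(R,\tau)=(1,\tfrac12),\qquad(n^{1/d},\tfrac12n^{-1/d}),\qquad(n^{2/(d-1)},\tfrac12).\tag{15}$$
These choices give $n^{-1/2}$, $n^{-(s+\alpha)/d}$ and $n^{-2s/(d-1)}$, respectively. Their maximum is $r_n$. ∎

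### A.6 Proof of Theorem 4

The constants in Lemmas 7–9 are uniform over bounded $\alpha$.

*Sufficiency.* We choose $L$ so that $\epsilon_n(n^m,L)\to0$.

- If $m<1/d$, take $m'\in(m,1/d)$ and $L=\infty$.
- In the other case of (2), take $m'\in(m,2/(d-1))$ and $L=n^\eta$, where $\eta>0$ satisfies $\eta d<1$ and $m'(d-1)+\eta<2$. Then $L^{-\alpha_n}=e^{-\eta\alpha_n\log n}\to0$.

By (6), $\sum_K\alpha_nK^{-\alpha_n}\lesssim1$. The terms with $R>n^{m'}$ therefore contribute $\lesssim n^{-s(m'-m)}$. There are $O(\log n)$ other values of $R$. For these, $Q\le\min(n^{m'},L)$, so in both cases $b_{R,K}$ is at most a constant times a fixed negative power of $n$. Lemma 8 concludes.

*Necessity.* If $m\ge2/(d-1)$, the third choice in (15) shows that both gaps are $\gtrsim1$. If $m\ge1/d$, the second choice shows that both are $\gtrsim n^{-\alpha_n/d}$. This tends to zero only if $\alpha_n\log n\to\infty$.

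The statement on ERM is Lemma 9 with $R=n^{1/d}$. ∎

### A.7 Proof of Corollary 5

*The equivalence.* By Theorem 4, it suffices to show that $\mathcal E_\infty^{\rm Mixup}(f)-\mathcal E^{\rm Test}(f)\to0$ as $\alpha\to0$, uniformly over measurable $f$ bounded by $B$.

For $\varrho\in L^1(\mathbb R^d)$, let
$$\varrho_{t,x'}(v)=(1-t)^{-d}\varrho\big((v-tx')/(1-t)\big).$$
This map preserves the $L^1$ norm. As $t\to0$, we have $\varrho_{t,x'}\to\varrho$ in $L^1$, uniformly over $\|x'\|\le1$. This is clear for continuous compactly supported $\varrho$, and it extends to $L^1$ by density. Since $\mathbb Et=\alpha/(2\alpha+1)\to0$, it follows that $\mathbb E\|\varrho_{t,X'}-\varrho\|_1\to0$.

Apply this to $\varrho=p$ and to each coordinate of $p(x)\,\mathbb E[Y\mid X=x]$. The first term of (5) then converges to $\mathbb E[h(f(X))-Y^\top f(X)]$, uniformly in $f$. The second term converges to $\mathbb Eh_0(Y)$, because $\min(\lambda,1-\lambda)\to0$ in probability.

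*Claim 1.* Let $f$ be measurable and bounded by $B$. As $R\to\infty$, $\chi_R*f\to f$ almost everywhere, so the test risks converge. For fixed $R$, the function $\chi_R*f$ belongs to $\mathcal H(n^m)$ for large $n$. Thus $\inf_{\mathcal H(n^m)}\mathcal E^{\rm Test}\to\mathcal E^\star$. The claim now follows from the uniform convergence just proved.

*Claim 2.* Let $\rho=Dn^{-m}$, where $D$ is a large constant. Call $x_i$ isolated if no other input lies within distance $3\rho$. The expected fraction of non-isolated inputs is $\lesssim n\rho^d\to0$.

Let $u_i$ minimize $\ell(y_i,\cdot)$ over the ball of radius $B$. Let $\zeta$ be smooth and supported in the unit ball, with $0\le\zeta\le\zeta(0)=1$. Define
$$f_n=\sum_{i:\ x_i\text{ isolated}}u_i\,\zeta\big((\cdot-x_i)/\rho\big).$$
The summands have disjoint supports, so $f_n\in\mathcal H(n^m)$ when $D$ is large enough. At each isolated input, $f_n$ attains the smallest possible loss, so its excess empirical risk vanishes in probability. Its support has probability $\lesssim n\rho^d\to0$ under the law of $X$. Hence $\mathcal E^{\rm Test}(f_n)\to\mathcal E^{\rm Test}(0)$. ∎

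### A.8 Proof of Proposition 6

Let $\mu_n(g)=n^{-2}\sum_{i,j}\mathbb E_\lambda g(x_{ij}(\lambda))$. By (3), $\mu_n(g)=n^{-1}\sum_iT_ng(x_i)$. Fix $m\in(1/d,2/(d-1))$. Lemma 7, inequality (8) and the estimate of $\epsilon_n$ in Section A.6 give
$$\sup_{g\in\mathcal G(n^m)}|\mu_n(g)-\mathbb E\,Tg(X)|\to0\quad\text{in probability}.\tag{16}$$

Let $\rho=\delta n^{-1/d}$, where $\delta\in(0,1)$ is a constant chosen below. Given any $n$ points, let $E$ be the union of the balls of radius $2\rho$ around them, and set $\zeta=\chi_{1/\rho}*\mathbf 1_E$. Then $0\le\zeta\le1$, the function $\zeta$ equals one near each point, and its support has volume $\lesssim\delta^d$.

Mixed inputs have a bounded density, so $\mathbb E\,T\zeta(X)\lesssim\delta^d$. By (7), $\kappa\zeta\in\mathcal G(n^m)$ for large $n$. By (16), with probability tending to one, $\mu_n(\zeta)\lesssim\delta^d$ simultaneously for all choices of the points.

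Since $h$ is not affine on any ball, there is $u_0$ with $\|u_0\|\le B/2$ and $\nabla h(u_0)\ne\mathbb EY$. Let $e$ be the unit vector in the direction of $\nabla h(u_0)-\mathbb EY$, and define
$$f_0=u_0,\qquad f_1=u_0+\eta(1-\zeta)e,\qquad\eta=\tfrac12\kappa B\min\{1,(M\rho)^s\}.$$
By (7), applied to $\omega=1-\mathbf 1_E$, both functions lie in $\mathcal H(M)\cap C^\infty$. The convexity of $h$ gives
$$\mathcal E^{\rm Mixup}(f_1)-\mathcal E^{\rm Mixup}(f_0)\ge\eta\big[e^\top(\nabla h(u_0)-\bar y)-C\mu_n(\zeta)\big].$$
Since $\bar y\to\mathbb EY$, we can fix $\delta$ so small that the right side is $\gtrsim\eta$ with probability tending to one.

Now take the $n$ points on which $S$ depends. The functions $f_0$ and $f_1$ agree near these points, so $S(f_0)=S(f_1)$. At one of the two functions, the error of $S$ is therefore $\gtrsim\eta\gtrsim\min\{1,M^sn^{-s/d}\}$. ∎
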